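# ON THE GAPS OF DOUBLY POSITIVE RELAXATIONS FOR QUARTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the matrix and tensor relaxations for maximizing a quartic form $F$ over $[-1,1]^n$, measuring their values against the maximum of $|F|$. We prove that the matrix relaxation, which is the degree-four sum-of-squares relaxation, can have gap $\Omega(n^{2/3})$. This remains true after all valid cuts of the cut polytope are imposed on its moment matrix. The best previous exponent known to us is $1/2$, from random instances. We obtain a similar improvement for the lowest-order relaxation in every even degree at least four. For sums of fourth powers of linear forms, we give a rounding procedure that loses only $O(n^{2/3})$ and show that the gap can be $\Omega(n^{1/2})$. For this class, a gap $\Omega(n^{1/3-\delta})$ persists to order $n^{\Omega(\delta)}$ of the moment hierarchy. Finally, the worst gap of the doubly positive tensor relaxation is $n^{1/2}$ up to logarithmic factors.

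*Mathematics subject classification:* 90C22, 90C26, 90C59, 68W25.

*Key words:* Quartic optimization, Semidefinite programming, Doubly nonnegative relaxation, Integrality gap, Matrix norm.

## 1. Introduction

Let $F$ be a real form of even degree $2\ell$, and consider the problem

$$\text{Maximize}\quad F(x)\qquad \text{Subject to}\quad x\in[-1,1]^n. \tag{1.1}$$

Write $\|F\|$ for the maximum of $|F|$ on the box. The *gap* of a relaxation is its optimal value divided by $\|F\|$. If $F$ is multilinear or convex, then (1.1) is equivalent to its binary version.

The moment relaxation of order $r\ge\ell$ for the binary problem [12] is

$$\begin{aligned} v_r(F):=\ \text{Maximize}\quad & L(F)\\ \text{Subject to}\quad & L(1)=1,\\ & M_r(L):=\big(L(x^Ax^{A'})\big)_{|A|,|A'|\le r}\succeq0 .\end{aligned} \tag{1.2}$$

Here $x^A=\prod_{j\in A}x_j$, and $L$ is a linear functional on polynomials of degree at most $2r$, taken modulo $x_j^2=1$. Let $v_r^+(F)$ be the value under the additional constraint

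$$M_r(L)\in\operatorname{conv}\{ww^T:\ w\text{ has entries }\pm1\}. \tag{1.3}$$

This imposes every valid inequality of the cut polytope on the moment matrix, including the doubly positive cuts.

For a convex quadratic form, Nesterov [13] proved that $v_1$ has gap at most $\pi/2$. Fu, Ge and Ye [6] used his argument to show that doubly positive cuts lower the bound by at most about 36%. They then introduced two kinds of quartic relaxation.

The first, (5.7) in [6], requires the square matricization of a symmetric tensor $\mathcal X$ to be positive semidefinite with unit diagonal. Its value on a form is $v_2$, because $\mathcal X_{iijj}=\mathcal X_{ijij}=1$ forces all rows indexed by pairs $(j,j)$ to coincide. They showed that the 36% limit on the cuts persists when the coefficient matrix is positive semidefinite. The second kind uses sums of fourth tensor powers, and there double positivity has no effect.

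These results compare relaxations with one another. In the quadratic case, the cuts gain little because the basic bound is already close to the optimum. We ask how close the quartic bounds are.

For general quartic forms, the best approximation factors known to us are of order $n/\log n$; see Khot and Naor [11] for the method and He et al. [8] for higher degrees. In the other direction, random parity instances give gaps $n^{(\ell-1)/2-\varepsilon}$, by the work of Grigoriev [7] and Schoenebeck [16]. See [5, 10] for the corresponding questions on the sphere and for cubic forms. We show that these random instances are not the worst ones for the relaxation of lowest order.

We also study the class

$$G(x)=\sum_{i=1}^m(a_i^Tx)^4, \tag{1.4}$$

a quartic counterpart of the positive semidefinite quadratic forms. The number $\|G\|^{1/4}$ is the $\infty\to4$ norm of the matrix with rows $a_i^T$. Steinberg [17] gave approximation factors depending on both dimensions of the matrix, and Bhaskara and Vijayaraghavan [4] proved almost polynomial hardness. Hopkins and Tiegel [9] recently obtained polynomially improved factors for the Euclidean ball.

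The table lists the exponents of $n$ that we prove for the worst gaps, ignoring logarithmic factors.

| Relaxation | All quartic forms | Class (1.4) |
|---|---|---|
| $v_2$ and $v_2^+$ | between $2/3$ and $1$ | between $1/2$ and $2/3$ |
| $v_r$ and $v_r^+$, $2\le r\le \delta n^{\delta/2}/12$ | not studied here | between $1/3-\delta$ and $2/3$ |
| Tensor relaxation | exactly $1/2$ | $0$ |

We have not determined the exact exponents in the first two rows. Throughout, $c$ and $C$ denote positive constants depending only on the degree of the form, and their values may change from line to line.

## 2. The Matrix Relaxation with All Valid Cuts

Our first theorem holds in every even degree at least four.

**Theorem 2.1.** *Fix $\ell\ge2$. For all large $n$, there is a nonzero multilinear form $F$ of degree $2\ell$ in $n$ variables, consisting of $N$ monomials with coefficients $\pm1$, such that*

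$$v_\ell(F)=v_\ell^+(F)=N\ \ge\ c\,n^{\ell(\ell-1)/(2\ell-1)}\,\|F\|.$$

*In particular, the quartic gap is at least $c\,n^{2/3}$.*

The form will be a sum of many small satisfiable parity systems. Their supports overlap so little that the relaxation treats them independently.

Let $k$ be a large power of two, and let $U=\mathbb F_k$. For $u\in U$ and $S\subseteq U$, put

$$h(u)=(u,u^3,\dots,u^{2\ell-3})\in U^{\ell-1},\qquad h(S)=\sum_{u\in S}h(u).$$

These are the parity checks of a BCH code. They satisfy

$$h(S)\ne0\quad\text{whenever } 2\le|S|\le2\ell-2. \tag{2.1}$$

Indeed, if $h(S)=0$, squaring shows that all power sums of $S$ with exponents $1,\dots,2\ell-2$ vanish. This contradicts the nonsingularity of the Vandermonde matrix on the nonzero elements of $S$.

Define

$$\mathcal C=\{S\subseteq U:\ |S|=2\ell,\ h(S)=0\},\qquad P(z)=\sum_{S\in\mathcal C}z^S.$$

By (2.1), distinct $\ell$-sets with the same value of $h$ are disjoint. The number of ordered pairs of such sets is therefore $\binom{2\ell}{\ell}|\mathcal C|$, and it is at most $k\binom k\ell$. By the Cauchy–Schwarz inequality, it is at least $\binom k\ell^2k^{1-\ell}-\binom k\ell$. Hence

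$$ck^{\ell+1}\le|\mathcal C|\le Ck^{\ell+1}. \tag{2.2}$$

For each of the $k^{\ell-1}$ additive characters $\chi$ of $U^{\ell-1}$, let

$$y_\chi(z)=\sum_{u\in U}\chi(h(u))z_u.$$

Let $\mu_j\le(2j-1)!!\,k^j$ count the tuples in $U^{2j}$ in which every element occurs an even number of times. Expanding and using (2.1), we obtain, for $z\in\{\pm1\}^U$,

$$\operatorname{avg}_\chi y_\chi^{2j}=\mu_j\quad(j<\ell),\qquad \operatorname{avg}_\chi y_\chi^{2\ell}=\mu_\ell+(2\ell)!\,P(z). \tag{2.3}$$

A *block* is an injection $\phi_b:U\to\{1,\dots,n\}$. Given $B$ blocks and signs $s_{b,u}\in\{\pm1\}$, set

$$z^b_u=s_{b,u}\,x_{\phi_b(u)},\qquad F(x)=\sum_{b=1}^BP(z^b). \tag{2.4}$$

**Lemma 2.1.** *For any family of blocks, the signs can be chosen so that*

$$\|F\|\le C\Big(\sqrt{nBk^{\ell+1}}+nk^\ell\Big).$$

*Proof.* First, we bound the exponential moments of $P=P(z)$ for a uniform sign vector $z$. By (2.3), we have $\max_\chi y_\chi^2\ge k$ and

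$$|P|\le C_1k^{\ell-1}\max_\chi y_\chi^2$$

for a constant $C_1$. Put $\theta_0=1/(16C_1k^\ell)$. A sum $y$ of $k$ independent uniform signs satisfies $\mathrm E\,e^{y^2/(4k)}\le\sqrt2$. Summing over $\chi$ gives

$$\mathrm E\,e^{4\theta_0|P|}\le\sqrt2\,k^{\ell-1}.$$

Since $e^t\le1+te^t$ and $\mathrm EP^2=|\mathcal C|$, Cauchy–Schwarz and (2.2) give

$$\mathrm E\,e^{2\theta_0|P|}\le1+2\theta_0\big(\sqrt2\,k^{\ell-1}|\mathcal C|\big)^{1/2}\le C.$$

Bonami's inequality [14, Chapter 9] states that $\mathrm Ep^4\le9^d(\mathrm Ep^2)^2$ for a polynomial $p$ of degree $d$ in uniform signs. As $\mathrm EP=0$, it follows that for $|\theta|\le\theta_0$,

$$\mathrm E\,e^{\theta P}\le1+\frac{\theta^2}2\Big(\mathrm EP^4\cdot\mathrm E\,e^{2\theta_0|P|}\Big)^{1/2}\le\exp(Ck^{\ell+1}\theta^2).$$

Next, choose all signs $s_{b,u}$ independently and uniformly. For each fixed binary $x$, the vectors $z^b$ are independent and uniform. Since $F$ is multilinear, $\|F\|$ is attained at a binary point. Summing $e^{\pm\theta F(x)}$ over these points and using Jensen's inequality, we get

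$$\mathrm E\|F\|\le\frac{(n+1)\ln2}{\theta}+CBk^{\ell+1}\theta,\qquad 0<\theta\le\theta_0.$$

Take $\theta=\min\{\theta_0,\sqrt{n/(Bk^{\ell+1})}\}$. □

**Lemma 2.2.** *Suppose that the images of any two blocks have fewer than $\ell$ common elements. Then, for any signs, there is a functional $L$ satisfying (1.2) and (1.3) with $r=\ell$, such that $L(P(z^b))=|\mathcal C|$ for every $b$.*

*Proof.* Write $s_b^S=\prod_{u\in S}s_{b,u}$. Define $L(1)=1$ and

$$L(x^{\phi_b(S)})=s_b^S,\qquad S\in\mathcal C,\quad b=1,\dots,B.$$

Let $L$ vanish on all other multilinear monomials. The hypothesis makes this definition unambiguous.

We now construct a random sign vector $(w_A)_{|A|\le\ell}$. An $\ell$-set lies in the image of at most one block. If $A=\phi_b(S)$ with $|S|=\ell$, put

$$w_A=s_b^S\,\varepsilon_{b,h(S)},$$

where the $\varepsilon$'s are independent uniform signs. Give every other $A$ its own independent uniform sign.

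For $A\ne A'$, the expectation $\mathrm E\,w_Aw_{A'}$ vanishes unless $A=\phi_b(S)$ and $A'=\phi_b(S')$ for $\ell$-sets with $h(S)=h(S')$. In that case $S$ and $S'$ are disjoint, their union belongs to $\mathcal C$, and the expectation is $s_b^{S\cup S'}$.

Conversely, suppose that $A\triangle A'$ is the image of a member of $\mathcal C$. It has $2\ell$ elements, so $A$ and $A'$ are its two halves. These halves have equal values of $h$.

Thus $M_\ell(L)=\mathrm E\,ww^T$, which proves both positive semidefiniteness and (1.3). □

Suitable blocks come from Reed–Solomon codes. Let $q\ge k$ be a power of two, and choose distinct elements $\alpha_u\in\mathbb F_q$ for $u\in U$. Index the variables by $U\times\mathbb F_q$. For each polynomial $b$ over $\mathbb F_q$ of degree less than $\ell$, put

$$\phi_b(u)=(u,b(\alpha_u)). \tag{2.5}$$

Then $n=kq$ and $B=q^\ell$, and two blocks share fewer than $\ell$ variables.

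*Proof of Theorem 2.1.* Use (2.5) with $k=2^{(\ell-1)t}$ and $q=2^{\ell t}$, so that $k^\ell=q^{\ell-1}$. The form (2.4) has

$$N=q^\ell|\mathcal C|\ge c\,n\,q^{2(\ell-1)}$$

distinct monomials. Every feasible $L$ has $|L(x^A)|\le1$, so Lemma 2.2 gives $v_\ell(F)=v_\ell^+(F)=N$. Lemma 2.1 supplies signs with $\|F\|\le Cnq^{\ell-1}$. The gap is therefore at least

$$cq^{\ell-1}=c\,n^{\ell(\ell-1)/(2\ell-1)}.$$

For other values of $n$, take the largest admissible $t$ and leave the remaining variables unused. □

In this example, each variable occurs in at most $D=O(q^{2(\ell-1)})$ monomials, so the gap is $\Omega(\sqrt D)$. This dependence on $D$ is optimal. By [2], every multilinear form with $N$ coefficients $\pm1$ and at most $D$ occurrences of each variable satisfies $\|F\|\ge cN/\sqrt D$.

We also record the bound $v_2(F)\le Cn\|F\|$ for all quartic forms, following the method of [10, 11]. Let $\mathcal F$ be the symmetric four-linear form of $F$. Polarization gives

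$$|\mathcal F(z^1,z^2,z^3,z^4)|\le C\|F\|\prod_{i=1}^4\|z^i\|_\infty. \tag{2.6}$$

Let $g,g'$ be independent uniform sign vectors, and put $Q(x)=\mathcal F(g,g',x,x)$. By Grothendieck's inequality [15] and SDP duality, both $C\|F\|\pm Q$ are sums of squares of linear forms modulo $x_j^2=1$. Multiplying them gives $L(Q^2)\le C^2\|F\|^2$. Cauchy–Schwarz now yields

$$L(F)=\mathrm E\,L\big((g^Tx)(g'^Tx)\,Q(x)\big)\le Cn\|F\|.$$

## 3. Sums of Fourth Powers

The forms (1.4) have positive semidefinite coefficient matrices, which is the setting of the quartic 36% bound in [6]. We first show that the relaxation can nevertheless be far from the optimum.

**Theorem 3.1.** *For all large $n$, there is a nonzero form $G$ as in (1.4), with all $a_i\in\{0,\pm1\}^n$, such that*

$$v_2^+(G)\ge c\sqrt n\,\|G\|.$$

*Proof.* Take $\ell=2$ and any family of $B=n$ blocks, with signs from Lemma 2.1. Define

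$$G(x)=\sum_{b=1}^n\sum_\chi y_\chi(z^b)^4. \tag{3.1}$$

By (2.3), we have $G=k(n\mu_2+24F)$ on binary points. Since $G$ is convex and nonnegative,

$$\|G\|\le3nk^3+24k\|F\|\le Cnk^3. \tag{3.2}$$

Evaluating (2.3) at the all-ones vector gives $\mu_2+24|\mathcal C|=k^3$. Consequently,

$$L(G)=nk^4\qquad\text{if } L(P(z^b))=|\mathcal C|\text{ for every } b. \tag{3.3}$$

Now use (2.5) with $q=k$, so that $B=n=k^2$. By Lemma 2.2, the gap is at least $ck=c\sqrt n$. Unused variables handle the other values of $n$. □

Next we give a rounding procedure. Let $L$ be feasible for (1.2) with $r=2$, and write $y_i=a_i^Tx$. Form the matrices

$$I,\qquad X_0=L(xx^T),\qquad X_i=\frac{L(y_i^2xx^T)}{L(y_i^2)},\quad i=1,\dots,m. \tag{3.4}$$

Each is positive semidefinite with unit diagonal. If $L(y_i^2)=0$, then $L(y_i^2xx^T)$ is positive semidefinite with zero diagonal. It therefore vanishes, and we omit $X_i$.

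Among the matrices (3.4), choose one maximizing

$$g(X)=\sum_{i=1}^m(a_i^TXa_i)^2.$$

Return the sign vector $\hat x$ of a centered Gaussian vector with this covariance. Reweighting by squares as in (3.4) is an idea of Barak, Kelner and Steurer [1].

**Theorem 3.2.** *For every form $G$ as in (1.4), whatever the number $m$ of terms,*

$$\mathrm E\,G(\hat x)\ge\frac2{\pi^2}\,n^{-2/3}L(G).$$

*In particular, $\|G\|\le v_2(G)\le\frac{\pi^2}2n^{2/3}\|G\|$.*

*Proof.* Let $X$ be the chosen matrix and put $\Gamma=g(X)$. First, Nesterov's inequality [13] states that

$$\mathrm E\,\hat x\hat x^T=\frac2\pi\arcsin[X]\succeq\frac2\pi X.$$

Hence

$$\mathrm E\,G(\hat x)\ge\sum_i\big(\mathrm E(a_i^T\hat x)^2\big)^2\ge\frac4{\pi^2}\Gamma. \tag{3.5}$$

Secondly, let $W$ have rows $(a_i\otimes a_i)^T$, and put

$$\Phi=L\big((x\otimes x)(x\otimes x)^T\big)\succeq0.$$

Then $\operatorname{tr}\Phi=n^2$ and $(W\Phi W^T)_{ij}=L(y_i^2y_j^2)$. Thus $L(G)=\operatorname{tr}(W\Phi W^T)$, while the Frobenius norm satisfies

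$$\|W\Phi W^T\|_{\rm Fr}^2=\sum_{i:\,L(y_i^2)>0}L(y_i^2)^2\,g(X_i)\le\Gamma\,g(X_0)\le\Gamma^2. \tag{3.6}$$

Finally, split the spectral decomposition of $\Phi$ as $\Phi_1+\Phi_2$, where $\Phi_1$ contains the eigenvalues at most $\tau$. We have

$$\operatorname{tr}(W\Phi_1W^T)\le\tau\sum_i\|a_i\|_2^4=\tau g(I)\le\tau\Gamma.$$

The matrix $W\Phi_2W^T$ has rank at most $n^2/\tau$. It lies between $0$ and $W\Phi W^T$ in the semidefinite order, so its Frobenius norm is at most $\Gamma$ by (3.6). Its trace is therefore at most $n\Gamma/\sqrt\tau$.

Taking $\tau=n^{2/3}$ gives $L(G)\le2n^{2/3}\Gamma$. Together with (3.5), this proves the theorem. □

Theorem 3.2 gives a polynomial-time $O(n^{1/6})$-approximation of the $\infty\to4$ norm of a matrix with $n$ columns. The general quartic algorithms give $n^{1/4}$ up to logarithmic factors.

We remark that if each $a_i$ has at most $k$ nonzero entries, then $a_i^TX_ia_i\le\|a_i\|_1^2\le k\|a_i\|_2^2$. In that case

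$$L(G)\le k\sum_i\|a_i\|_2^2L(y_i^2)\le k\sqrt{g(I)g(X_0)}\le\frac{\pi^2}4k\,\|G\|, \tag{3.7}$$

where the last step uses (3.5). The forms in Theorem 3.1 attain this bound up to a constant.

## 4. How Much Higher Orders Can Help

We now show that for sparser forms, (3.7) remains sharp up to a constant even at polynomially large orders. In particular, no fixed order gives a constant gap on class (1.4).

**Theorem 4.1.** *Fix $0<\delta<1/3$. For all large $n$, there is a nonzero form $G$ as in (1.4) such that*

$$v_r^+(G)\ge c\,n^{1/3-\delta}\|G\|\qquad\text{for all}\quad 2\le r\le\frac{\delta}{12}n^{\delta/2}.$$

The functional below is the one of Grigoriev [7] and Schoenebeck [16]. Random constraints defined by linear codes were used in this way by Tulsiani [18], and with growing arity by Bhaskara et al. [3].

*Proof.* Take $\ell=2$, and let $k$ be the largest power of two not exceeding $n^{1/3-\delta}$. Choose $B=n$ blocks independently and uniformly among all injections. Put $\eta=\delta/2$ and $R=n^{\delta/2}$.

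A *word* is a tuple $\omega=(S_1,\dots,S_n)$ of subsets of $U$, each having even size and sum zero. Words form a group under componentwise symmetric difference. Put $|\omega|=\sum_b|S_b|$, and let $\partial\omega$ be the symmetric difference of the sets $\phi_b(S_b)$. The map $\partial$ is a homomorphism.

First, we show that with probability tending to one,

$$|\partial\omega|>\eta|\omega|\qquad\text{whenever } 0<|\omega|\le R. \tag{4.1}$$

A nonempty component of a word has size at least four. There are at most $k^{w-1}/w!$ possible components of size $w$, since any $w-1$ elements determine the last. For $\lambda=(nk^3)^{-1/4}$ we have $k\lambda\le1$, and so

$$\sum_\omega\lambda^{|\omega|}\le\Big(1+\sum_{w\ge4}\frac{k^{w-1}\lambda^w}{w!}\Big)^n\le(1+k^3\lambda^4)^n\le e.$$

Thus there are at most $e(nk^3)^{w/4}$ words of weight $w$.

Fix such a word with $w\le R$, and reveal its $w$ values $\phi_b(u)$ one at a time. Conditionally on the earlier values, each repeats one of them with probability at most $w/(n-k)\le2w/n$. If $|\partial\omega|\le\eta w$, at least $(1-\eta)w/2$ repetitions occur. The probability that (4.1) fails is therefore at most

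$$\sum_{4\le w\le R}e\,(nk^3)^{w/4}\,2^w\Big(\frac{2w}n\Big)^{(1-\eta)w/2}\le e\sum_{w\ge4}\big(3n^{-\delta/4}\big)^w=o(1).$$

Fix blocks satisfying (4.1). Choose signs by Lemma 2.1, and define $G$ by (3.1).

Secondly, we construct $L$. Call a word *short* if $|\omega|\le R/3$, and write $s(\omega)=\prod_bs_b^{S_b}$. For $|A|\le2r$, define

$$L(x^A)=\begin{cases}s(\omega)&\text{if } A=\partial\omega\text{ for a short word }\omega,\\0&\text{otherwise.}\end{cases}$$

By (4.1), two short words with the same boundary are equal. Hence $L$ is well defined and $L(1)=1$.

For sets of size at most $r$, write $A\sim A'$ if $A\triangle A'$ is the boundary of a short word. This relation is reflexive and symmetric. Suppose $A\sim A'\sim A''$. The sum of the two corresponding words has weight at most $2R/3$, and its boundary $A\triangle A''$ has size at most $2r$. By (4.1), its weight is at most $2r/\eta\le R/3$. So the relation is transitive.

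Choose a representative $A_0$ of each class, and put $\sigma_A=L(x^{A\triangle A_0})$ for $A\sim A_0$. Since $s$ is multiplicative, $L(x^Ax^{A'})=\sigma_A\sigma_{A'}$ within a class. Between different classes this entry is zero. Let $w_A$ be $\sigma_A$ times an independent uniform sign attached to the class of $A$. Then $M_r(L)=\mathrm E\,ww^T$, so (1.2) and (1.3) hold.

Finally, a single member of $\mathcal C$ in a single block is a short word. Thus $L(P(z^b))=|\mathcal C|$ for every $b$. By (3.2) and (3.3), the gap is at least $ck$. □

## 5. The Tensor Relaxation

For a quartic form $F$ with symmetric coefficient tensor $\mathcal F$, the tensor relaxation of (1.1) is

$$\begin{aligned} v_T(F):=\ \text{Maximize}\quad&\mathcal F\cdot\mathcal X\\ \text{Subject to}\quad&\mathcal X_{jjjj}\le1,\quad j=1,\dots,n,\\ &\mathcal X=\textstyle\sum_\nu v_\nu^{\otimes4}\ \text{ for some vectors } v_\nu\in\mathbb R^n.\end{aligned} \tag{5.1}$$

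By [6, Proposition 5.1], its doubly positive version has the same value. Here we can determine the exponent exactly.

**Theorem 5.1.** *For $n\ge2$, every quartic form satisfies*

$$v_T(F)\le C\sqrt n\,(\log n)^4\,\|F\|.$$

*There is a nonzero sum of squares of quadratic forms for which $v_T(F)\ge c\sqrt n\,\|F\|$.*

*Proof.* First, let $p$ be the largest power of two with $2p\le n$. Let $h_1,\dots,h_p$ be the rows of a Hadamard matrix, and set

$$F(x,y)=\sum_{i=1}^px_i^2(h_i^Ty)^2,\qquad x,y\in\mathbb R^p.$$

On the box, $0\le F\le p\|y\|_2^2\le p^2$. Let $e_i$ be the $i$th unit vector. The average of $(p^{1/4}e_i,h_i)^{\otimes4}$ over $i$ is feasible for (5.1) and has value $p^{5/2}$. This proves the lower bound.

For the upper bound we use truncation and random sums, as in classical proofs of Grothendieck's inequality; see [15]. Given a feasible $\mathcal X$, we have $\sum_\nu\|v_\nu\|_4^4\le n$. Let $\xi$ equal $n^{1/4}v_\nu/\|v_\nu\|_4$ with probability $\|v_\nu\|_4^4/n$, and zero with the remaining probability. Then

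$$\mathrm E\,\xi^{\otimes4}=\mathcal X,\qquad \mathrm E\,\xi_j^4\le1,\qquad |\xi_j|\le n^{1/4}.$$

Write $\xi=\sum_t\xi^{(t)}$, where $t=1,2,4,\dots$ runs over the powers of two below $2n^{1/4}$. The vector $\xi^{(1)}$ retains the entries of modulus at most one. For $t>1$, the vector $\xi^{(t)}$ retains those with modulus in $(t/2,t]$. Thus

$$|\xi_j^{(t)}|\le t,\qquad \mathrm E\big(\xi_j^{(t)}\big)^2\le4/t^2.$$

Fix $t_1\ge t_2\ge t_3\ge t_4$, and put

$$\Lambda=\mathrm E\,\mathcal F\big(\xi^{(t_1)},\xi^{(t_2)},\xi^{(t_3)},\xi^{(t_4)}\big).$$

Take $K=t_3^4$ independent copies $\xi_1,\dots,\xi_K$ of the vector $\xi$. Take independent uniform signs $\varepsilon_a^1,\varepsilon_a^2,\varepsilon_a^3$, let $\varepsilon_a^4=\varepsilon_a^1\varepsilon_a^2\varepsilon_a^3$, and define

$$\zeta^i=\sum_{a=1}^K\varepsilon_a^i\,\xi_a^{(t_i)},\qquad i=1,\dots,4.$$

Averaging over the signs removes every term except those using the same copy in all four arguments. Hence

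$$\mathrm E\,\mathcal F(\zeta^1,\zeta^2,\zeta^3,\zeta^4)=K\Lambda.$$

Each coordinate of $\zeta^i$ is a sum of independent centered variables bounded by $t_i$, with total variance at most $4t_3^4/t_i^2$. Bernstein's inequality and a union bound over the coordinates give

$$\big(\mathrm E\|\zeta^i\|_\infty^4\big)^{1/4}\le C\,(t_i+t_3^2/t_i)\log n.$$

The factor in parentheses is at most $2t_i$ for $i\le3$, and at most $2t_3^2/t_4$ for $i=4$. By (2.6) and Hölder's inequality,

$$|\Lambda|\le C(\log n)^4\,\frac{t_1t_2}{t_3t_4}\,\|F\|. \tag{5.2}$$

Finally, $\sum_tt\le4n^{1/4}$ and $\sum_t1/t\le2$. Summing (5.2) over all scales and their at most 24 orderings proves the upper bound. □

For a form $G$ as in (1.4), apply (5.2) with four equal scales. Minkowski's inequality then gives

$$\big(\mathrm E\,G(\xi)\big)^{1/4}\le\sum_t\big(\mathrm E\,G(\xi^{(t)})\big)^{1/4}\le C(\log n)^2\,\|G\|^{1/4}.$$

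So the tensor relaxation has only a polylogarithmic gap on this class, as one would also expect from classical factorization theory. On the forms of Theorem 3.1, it is tighter than the matrix relaxation with all cuts (1.3) by a factor $\Omega(\sqrt n/\log^8n)$.
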